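# A Fourth-Root Barrier for Prescribed Operator Weights in Two-Branch Viscosity Algorithms

Claude

*Autonomous unpublished manuscript*

The viscosity algorithm of Ceng, Chen, Wen, and Pang joins two nonexpansive branches by weights containing a nonvanishing multiple of a linear operator $V$. We study how large this multiple can be when the weights are normalized to have sum $I$ and the relaxation parameter is constant. Let the first weight be $q_nI+\delta_nV$, with coefficients prescribed in advance, where $V$ is self-adjoint and is not a scalar plus a finite-rank operator. Suppose that the viscosity parameters $\alpha_n$ decrease to zero with divergent sum, that $|\delta_n|$ is nonincreasing, and that $\delta_n^4/(\alpha_n\log^{12}(1/\alpha_n))\to\infty$. For every choice of the signs of $\delta_n$, we construct two firmly nonexpansive mappings with a common fixed point for which the iterates are unbounded. For power-law parameters and $q_n=1/2$, the exponent four is sharp and is attained by alternating signs. In that setting a constant sign has critical exponent two, while random signs give mean-square convergence without any decay, provided the weights lie between $0$ and $I$.

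## 1. Introduction

In this paper $H$ is a real Hilbert space and $\operatorname{Fix}(G)$ is the fixed point set of a mapping $G:H\to H$. We call $G$ nonexpansive if it is $1$-Lipschitz, and firmly nonexpansive if $2G-I$ is nonexpansive. Given a $\rho$-contraction $f$ and a nonempty closed convex set $\Omega$, we write $x^*$ for the unique point of $\Omega$ such that

$$\langle (I-f)x^*,x^*-x\rangle\le 0,\quad\forall x\in\Omega. \tag{1}$$

The viscosity method, which goes back to Halpern [1] and Moudafi [2], approximates $x^*$ when $\Omega$ is a fixed point set.

In 2014, Ceng et al. [3] took for $\Omega$ the common solution set of a generalized mixed equilibrium problem, finitely many variational inequalities and inclusions, and countably many fixed point problems. Their algorithm is

$$\begin{aligned}
u_n&=S_{r_n}^{(\Theta,\varphi)}(I-r_nA)x_n,\\
y_n&=\beta_nx_n+\gamma_nW_n\Delta_Mu_n+[(1-\beta_n)I-\gamma_nV]W_n\Lambda_Nu_n,\\
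x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)y_n.
\end{aligned} \tag{2}$$

Here $S_r^{(\Theta,\varphi)}$ is the equilibrium resolvent, for which we always use the kernel $K=\frac12\|\cdot\|^2$, and $W_n$ is the $W$-mapping. The product $\Delta_M$ treats the inequalities and the product $\Lambda_N$ treats the inclusions. The bounded linear operator $V$ satisfies $\langle Vx,x\rangle\ge\bar\gamma\|x\|^2$ with $\bar\gamma>1$.

An unusual feature of [3, Theorem 19] is the assumption $\liminf\gamma_n>0$, so that the two branches are combined by an operator weight that never disappears. The weights in (2) add up to $I+\gamma_n(I-V)$, and as a result the origin is the only point of $\Omega$ that can be the limit (Proposition 9). We therefore normalize the weights and consider

$$\begin{aligned}
y_n&=\beta x_n+(1-\beta)\,[Q_nG_1x_n+(I-Q_n)G_2x_n],\\
x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)y_n,
\end{aligned} \tag{3}$$

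where $\beta\in(0,1)$ is fixed, $G_1,G_2$ are nonexpansive, and $\Omega=\operatorname{Fix}(G_1)\cap\operatorname{Fix}(G_2)\ne\emptyset$. The weights of main interest are

$$Q_n=q_nI+\delta_nV, \tag{4}$$

where $V$ is bounded and self-adjoint and the real numbers $q_n,\delta_n$ are prescribed in advance. Giving the first branch of (2) the weight $\gamma_nV$ corresponds to $q_n=0$ and $\delta_n=\gamma_n/(1-\beta)$. Exchanging the weights of the two branches reverses the sign of $\delta_n$.

Operator weights have been studied under additional structure. Simões et al. [4] average one nonexpansive mapping with the identity and argue in a variable metric. Cegielski and Censor [5] allow componentwise weights under componentwise assumptions on the mappings. Block-coordinate methods use projections as weights. For these, Combettes and Pesquet [6] proved convergence with random blocks, and Chow et al. [7] proved it with cyclic blocks and steps $n^{-1/2}$. Szlendak et al. [8] assign the blocks to different mappings at random. To our knowledge, no lower bound covering all prescribed orders of exchange has been given for (3).

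We prove such a bound, together with a matching convergence theorem. Let $\alpha_n=(n+1)^{-b}$ with $0<b\le1$, and let $Q_n=\frac12I\pm dn^{-a}V$ with $a\ge0$ and $0<d\|V\|\le\frac12$. If $V$ is not a scalar plus a finite-rank operator, the outcome is as follows.

| Signs | Convergence for every problem | Unbounded iterates for some problem |
|---|---|---|
| Constant | $a>b/2$ | $a<b/2$ |
| Best prescribed sequence | $a>b/4$ (alternating signs) | $a<b/4$ (every sequence) |
| Independent and fair | $a\ge0$, in mean square | |

The main result is the lower bound in the second row. A nonlinear mapping that does not depend on $n$ can store a blurred record of the past signs, recognize its position in the prescribed sequence, and exploit the next sign. We build this mapping from exponential weights, using the second-order inequality of Cesa-Bianchi et al. [9]. The matching upper bound uses the perturbed Lyapunov function device of averaging theory [10]. The third row is a standard computation in the spirit of [6, 8], included for comparison.

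## 2. Preliminaries

Throughout, $\mu=(1-\beta)/2\in(0,\frac12)$. We need two known facts.

**Lemma 1** (see [11]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\tau_n)a_n+o(\tau_n)$ for large $n$, where $\tau_n\in[0,1]$ and $\sum\tau_n=\infty$. Then $a_n\to0$.*

**Lemma 2** (see [12]). *If $G$ is nonexpansive, $x_n\rightharpoonup x$, and $x_n-Gx_n\to0$, then $Gx=x$.*

For $G_1,G_2$ as in (3), put $\kappa=\beta/4$ and

$$\mathcal R=(1-\beta)\Big(I-\frac{G_1+G_2}2\Big),\quad \mathcal D=(1-\beta)(G_1-G_2),\quad r(x)^2=\|\mathcal Rx\|^2+\|\mathcal Dx\|^2 .$$

Both $\mathcal R$ and $\mathcal D$ are $2$-Lipschitz and vanish on $\Omega$.

**Lemma 3.** *For all $x,y\in H$,*

$$2\langle\mathcal Rx-\mathcal Ry,x-y\rangle\ge(1+\kappa)\|\mathcal Rx-\mathcal Ry\|^2+(\tfrac14+\kappa)\|\mathcal Dx-\mathcal Dy\|^2. \tag{5}$$

*Moreover, for each $\eta>0$ there is $C_\eta$ such that*

$$\langle f(x^*)-x^*,x-x^*\rangle\le\eta(1+\|x-x^*\|^2)+C_\eta r(x)^2,\quad\forall x\in H. \tag{6}$$

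*Proof.* By the parallelogram law and nonexpansiveness,

$$\Big\|x-y-\frac{\mathcal Rx-\mathcal Ry}{1-\beta}\Big\|^2+\frac{\|\mathcal Dx-\mathcal Dy\|^2}{4(1-\beta)^2}\le\|x-y\|^2 .$$

Expanding and using $1/(1-\beta)\ge1+\beta$ gives (5).

Suppose that, for some $\eta$ and every integer $j\ge1$, (6) fails at a point $x_j$ with $C_\eta=j$. Then $\{x_j\}$ is bounded and $r(x_j)\to0$. By Lemma 2, a weak cluster point $x$ lies in $\Omega$. It satisfies $\langle f(x^*)-x^*,x-x^*\rangle\ge\eta$, contrary to (1). $\square$

The remaining lemmas serve the counterexamples.

**Lemma 4.** *Let $\dim H=\infty$, let $m\in\{1,2,\dots,\infty\}$, and let $V$ be bounded and self-adjoint with $\operatorname{rank}(V-cI)\ge m$ for every real $c$. Then there are $m$ mutually orthogonal closed invariant subspaces $H_i$ on each of which $V$ is nonscalar.*

*Proof.* If the spectrum is infinite, it meets infinitely many disjoint open intervals. Group these in pairs and take the corresponding spectral subspaces. If the spectrum is finite, some eigenspace is infinite dimensional, and the other eigenspaces have total dimension at least $m$. Pair $m$ orthonormal eigenvectors from the latter with $m$ from the former. $\square$

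In such a subspace $H_i$, choose a unit vector $p_i$ that is not an eigenvector and write

$$Vp_i=\langle Vp_i,p_i\rangle p_i+c_ih_i,\qquad c_i>0,\quad\|h_i\|=1. \tag{7}$$

Then $h_i\perp p_i$, both $h_i$ and $Vh_i$ lie in $H_i$, and $\langle Vh_i,p_i\rangle=c_i$.

**Definition 5.** Self-mappings $\mathcal M,\mathcal B$ of a Euclidean space form an *admissible pair* if they vanish at $0$, if $\|\mathcal M\xi\|<\|\xi\|$ for $\xi\ne0$, and if

$$\|\mathcal M\xi-\mathcal M\xi'\|^2+\|\mathcal B\xi-\mathcal B\xi'\|^2\le\|\xi-\xi'\|^2\quad\text{for all }\xi,\xi'.$$

**Lemma 6.** *Let $X=\bigoplus_jX_j\subset H$ be an orthogonal sum of finite-dimensional subspaces, with orthogonal projection $\Pi$. On each $X_j$ let $(\mathcal M_j,\mathcal B_j)$ be admissible, with $\mathcal B_j$ taking values in the span of orthonormal vectors $p_i$, $i\in I_j$. Suppose that $\{h_i\}$ is an orthonormal family in $X^\perp$ with $\Pi Vh_i=c_ip_i$, and let $0<\theta_j\le(1-\beta)\min_{i\in I_j}c_i$.*

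*Then there are firmly nonexpansive $G_1,G_2$ with $\Omega=\{0\}$ having the following property. If $f\equiv\sum_jw_j$ with $w_j\in X_j$, then the $X_j$-component $\xi_n$ of the sequence (3)–(4) satisfies*

$$\xi_{n+1}=\alpha_nw_j+(1-\alpha_n)[(1-\mu)\xi_n+\mu\mathcal M_j\xi_n+\theta_j\delta_n\mathcal B_j\xi_n]. \tag{8}$$

*If all the pairs are linear, so are $G_1,G_2$.*

*Proof.* For $\xi=\sum_j\xi^j\in X$, put

$$\mathcal M\xi=\sum_j\mathcal M_j\xi^j,\qquad \mathcal N\xi=\sum_j\sum_{i\in I_j}\frac{\theta_j\langle\mathcal B_j\xi^j,p_i\rangle}{(1-\beta)c_i}h_i .$$

These mappings have orthogonal ranges, so $\mathcal M\pm\mathcal N$ are nonexpansive. Hence $G_1=\frac12(I+\mathcal M\Pi+\mathcal N\Pi)$ and $G_2=\frac12(I+\mathcal M\Pi-\mathcal N\Pi)$ are firmly nonexpansive. They fix $0$. Any common fixed point satisfies $x=\mathcal M\Pi x$ and is therefore $0$. Finally,

$$Q_nG_1+(I-Q_n)G_2=\tfrac12(I+\mathcal M\Pi)+(Q_n-\tfrac12I)\mathcal N\Pi .$$

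Since $\Pi\mathcal N=0$ and $(1-\beta)\Pi V\mathcal N\xi=\sum_j\theta_j\mathcal B_j\xi^j$, this gives (8). $\square$

We now describe the memory. For an integer $L\ge2$, let $\mathbf e=\mathbf e_0,\dots,\mathbf e_{L-1}$ be the standard basis of $\mathbf R^L$. Let $S\mathbf e_i=\mathbf e_{i+1}$ for $i<L-1$ and $S\mathbf e_{L-1}=0$. Put

$$F=(1-\mu)I+\mu(1-1/L)S,\qquad\lambda=1-\mu/L,\qquad\mathcal K=[-1/\mu,1/\mu]^L .$$

The operator $F$ has norm at most $\lambda$ on $\ell^1$, $\ell^2$, and $\ell^\infty$. Also, $Fz+s\mathbf e\in\mathcal K$ whenever $z\in\mathcal K$ and $|s|\le1$.

**Lemma 7.** *Let $\mathcal Z\subset\mathcal K$ be nonempty with at most $k$ points. There are $\psi,g:\mathcal K\to\mathbf R$ with*

$$|\psi|\le L/\mu,\qquad\operatorname{Lip}(\psi)\le L^{3/2}/\mu,\qquad|g|\le L^2/\mu^2, \tag{9}$$

*such that, for all $z\in\mathcal Z$ and $|s|\le1$,*

$$s\psi(z)\ge g(Fz+s\mathbf e)-g(z)+\frac{\mu\sqrt L}{160}s^2-\log k. \tag{10}$$

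*Proof.* The $i$th coordinate of $F^j\mathbf e$ is $(1-1/L)^ib_{ji}$, where $b_{ji}=\binom ji\mu^i(1-\mu)^{j-i}$. Since $\sum_ib_{ji}=1$ and $\sum_jb_{ji}=1/\mu$, the Cauchy–Schwarz inequality gives

$$\sum_{j\ge0}\langle F^j\mathbf e,z\rangle^2\le\|z\|^2/\mu. \tag{11}$$

For $j<L$, Chebyshev's inequality puts mass at least $3/4$ of $(b_{ji})_i$ on at most $3\sqrt L$ indices. Thus $\|F^j\mathbf e\|^2\ge3\exp(-2)/(16\sqrt L)$, and the form $\Gamma(z)=\sum_{j\ge0}\|F^jz\|^2$ satisfies $\Gamma(\mathbf e)\ge\sqrt L/40$. With $\ell(z)=\sum_{j\ge0}\langle F^{j+1}z,F^j\mathbf e\rangle$, we have

$$\Gamma(Fz+s\mathbf e)=\Gamma(z)-\|z\|^2+2s\ell(z)+s^2\Gamma(\mathbf e). \tag{12}$$

Let $\mathcal A=(\mu/2)\mathcal Z$ and $c_j(a)=\langle F^j\mathbf e,a\rangle$. For $a\in\mathcal A$ we have $|c_j(a)|\le\lambda^j/2$ and $\|a\|\le\sqrt L/2$. Define

$$\phi_j(z)=\log\Big(\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\exp\Big(\langle F^jz,a\rangle-\sum_{i\ge j}c_i(a)^2\Big)\Big).$$

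Let $\psi_j(z)$ be the mean of $c_j(a)$ under the probability on $\mathcal A$ proportional to the summands in $\phi_{j+1}(z)$. The inequality $\exp(x-x^2)\le1+x$, valid for $|x|\le\frac12$, gives $\exp(sc_j-c_j^2)\le1+sc_j$. Consequently,

$$\phi_j(Fz+s\mathbf e)\le\phi_{j+1}(z)+s\psi_j(z).$$

On $\mathcal K$ we have $|\phi_j|\le3\lambda^jL/(4\mu)$. We may therefore sum over $j\ge0$. With $\phi=\sum_j\phi_j$, this gives

$$s\sum_j\psi_j(z)\ge\phi(Fz+s\mathbf e)-\phi(z)+\phi_0(z).$$

For $z\in\mathcal Z$, keep only the summand $a=\mu z/2$ in $\phi_0(z)$. By (11), $\phi_0(z)\ge\mu\|z\|^2/4-\log k$. Substituting for $\|z\|^2$ from (12), we obtain (10) with

$$\psi=\sum_j\psi_j-\frac\mu2\ell,\qquad g=\phi-\frac\mu4\Gamma .$$

On $\mathcal K$ we have $\sum_j|\psi_j|\le L/(2\mu)$, $|\ell|\le L/\mu^2$, $|\phi|\le3L^2/(4\mu^2)$, and $\Gamma\le L^2/\mu^3$. These give the two uniform bounds in (9).

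The derivative of $\psi_j$ in a unit direction $v$ is the covariance of $c_j(a)$ and $\langle F^{j+1}v,a\rangle$, so its modulus is at most $\lambda^j\sqrt L/4$. Also $\operatorname{Lip}(\ell)\le L/\mu$. Hence $\operatorname{Lip}(\psi)\le L^{3/2}/(4\mu)+L/2\le L^{3/2}/\mu$. $\square$

For $\sigma\in(0,1]$, let $L(k,\sigma)$ be the least $L\ge2$ with $\mu\sigma\sqrt L/160\ge\log k+16/\mu$. For fixed $\sigma$, we have $L(k,\sigma)=O(\log^2k)$. With this value of $L$, (10) implies

$$s\psi(z)\ge16/\mu+g(Fz+s\mathbf e)-g(z),\qquad z\in\mathcal Z,\quad\sigma\le s^2\le1. \tag{13}$$

The next lemma turns a positive average of $s\psi$ into growth.

**Lemma 8.** *Let $0<d\le\mu$ and $\varepsilon=d^2/L^2$. Let $\psi:\mathbf R\times\mathcal K\to[-L/\mu,L/\mu]$ be $(2L/\mu)$-Lipschitz in its first variable and $(L^{3/2}/\mu)$-Lipschitz in its second. There is an admissible pair $(\mathcal M,\mathcal B)$ on $\mathbf R\times\mathbf R^L$, with $\mathcal B$ taking values in $\mathbf R\times\mathbf R\mathbf e$, that has the following property.*

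*Let $w\ge0$, $\alpha_n\in[0,1)$, and $|s_n|\le\mu/d$. Let $\xi_n=(u_n,v_n)$, $n\ge n_0$, satisfy $u_{n_0}>0$, $v_{n_0}=0$, and*

$$\xi_{n+1}=\alpha_n(w,0)+(1-\alpha_n)[(1-\mu)\xi_n+\mu\mathcal M\xi_n+ds_n\mathcal B\xi_n].$$

*Then $u_{n+1}>\alpha_nw$ for all $n\ge n_0$. Suppose further that $n_0\le n'\le n''$, that $z_{n'}\in\mathcal K$, and that $|s_n|\le1$ and $z_{n+1}=Fz_n+s_n\mathbf e$ for $n'\le n<n''$. Then*

$$\log\frac{u_{n''}}{u_{n'}}\ge\sum_{n=n'}^{n''-1}\Big[\log(1-\alpha_n)+\frac{\mu\varepsilon^2}4s_n\psi(\log u_n,z_n)-2\varepsilon^2\Big]-1. \tag{14}$$

*If $w=0$, then also $|\log(u_{n+1}/u_n)|\le|\log(1-\alpha_n)|+2L\varepsilon^2$ for these $n$.*

*Proof.* *Step 1. Construction of the pair.* Let $P_{\mathcal K}$ be the projection onto the cube $\mathcal K$. Set

$$\mathcal M(u,v)=\big((1-\varepsilon^2)u,\ (1-1/L)Sv\big),\qquad\mathcal B(u,v)=\big(\Psi(u,v),\ \varepsilon u\mathbf e/2\big),$$

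where $\Psi(u,v)=0$ for $u\le0$ and

$$\Psi(u,v)=\frac{\mu\varepsilon^2}{4d}\,u\,\psi\Big(\log u,\ P_{\mathcal K}\frac{2v}{\varepsilon du}\Big)\quad\text{for }u>0 .$$

The function $\Psi$ is continuous, and it is $1/(2\sqrt L)$-Lipschitz in $v$. For $0<u<u'$ and $y\in\mathbf R^L$, comparing coordinates gives

$$u\,\|P_{\mathcal K}(y/u)-P_{\mathcal K}(y/u')\|\le(u'-u)\sqrt L/\mu .$$

Also $u\log(u'/u)\le u'-u$. Hence the Lipschitz constant of $\Psi$ in $u$ is at most

$$\frac{\mu\varepsilon^2}{4d}\Big(\frac{3L}\mu+\frac{L^2}{\mu^2}\Big)\le\frac{\varepsilon d}{2\mu}\le\frac\varepsilon2 .$$

It follows that

$$\|\mathcal B\xi-\mathcal B\xi'\|^2\le\varepsilon^2|u-u'|^2+\|v-v'\|^2/L\le\|\xi-\xi'\|^2-\|\mathcal M\xi-\mathcal M\xi'\|^2,$$

so the pair is admissible.

*Step 2. Bounds valid at all times.* Put $\zeta_n=2v_n/(\varepsilon du_n)$ and $\omega_n=(1-\alpha_n)u_n/u_{n+1}$. The recursion becomes

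$$u_{n+1}=\alpha_nw+(1-\alpha_n)(1+\tau_n)u_n,\qquad\zeta_{n+1}=\omega_n(F\zeta_n+s_n\mathbf e),$$

where

$$\tau_n=-\mu\varepsilon^2+\frac{\mu\varepsilon^2}4s_n\psi(\log u_n,P_{\mathcal K}\zeta_n).$$

We have $|\tau_n|\le\mu\varepsilon^2+\mu\varepsilon^2L/(4d)\le\mu/(4L)$. By induction $u_n>0$, and $u_{n+1}>\alpha_nw$. Moreover, $\omega_n\le(1+\tau_n)^{-1}\le1+\mu/(2L)$, so $\omega_n\lambda\le1-\mu/(2L)$. Since $\zeta_{n_0}=0$, this yields $\|\zeta_n\|\le4L/d$ for all $n\ge n_0$.

*Step 3. Growth for $n'\le n<n''$.* For these $n$ we have $|\tau_n|\le L\varepsilon^2$, which proves the last assertion of the lemma. Write

$$\log(1/\omega_n)=\log(1+\tau_n)+\pi_n,\qquad\pi_n\ge0 .$$

Since $\omega_n\le2$, we have $|\omega_n-1|\le2|\log\omega_n|\le4L\varepsilon^2+2\pi_n$. The error $E_n=\|\zeta_n-z_n\|$ satisfies $E_n\le5L/d$ and

$$E_{n+1}\le\Big(1-\frac\mu{2L}\Big)E_n+\frac{\sqrt L}\mu|\omega_n-1| .$$

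Multiply by $\nu=\varepsilon^2L^{5/2}/(2\mu)$. Since $\nu\sqrt L/\mu=d^4/(2\mu^2L)\le1/(8L)$, we get

$$\tfrac14\varepsilon^2L^{3/2}E_n\le\nu(E_n-E_{n+1})+\tfrac12\varepsilon^2+\pi_n .$$

The left side bounds the change in $\tau_n$ when $P_{\mathcal K}\zeta_n$ is replaced by $z_n$. Also $\log(1+\tau_n)\ge\tau_n-\tau_n^2\ge\tau_n-\varepsilon^2$. Therefore

$$\log(1/\omega_n)\ge\frac{\mu\varepsilon^2}4s_n\psi(\log u_n,z_n)-2\varepsilon^2+\nu(E_{n+1}-E_n).$$

Summing over $n$ and using $\nu E_{n'}\le5d^3/(2\mu\sqrt L)\le1$ gives (14). $\square$

## 3. Main Results

We begin with the reason for normalizing the weights.

**Proposition 9.** *Consider (2) under the hypotheses of [3, Theorem 19], with $K=\frac12\|\cdot\|^2$. These include $\liminf\gamma_n>0$, $\alpha_n\le1-\rho<1$, and $\alpha_n(f(x_n)-x_n)\to0$. If $x_n\to p\in\Omega$, then $p=0$.*

*Proof.* Both branches are nonexpansive functions of $x_n$ that fix $p$. Hence $y_n-x_n=\gamma_n(I-V)p+o(1)$. On the other hand,

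$$(1-\alpha_n)(y_n-x_n)=x_{n+1}-x_n-\alpha_n(f(x_n)-x_n)\to0 .$$

Thus $Vp=p$, and $\bar\gamma>1$ forces $p=0$. $\square$

Normalization alone is not enough, even in the plane.

**Example 10.** Let $V$ be nonscalar, $\delta_n\ge\delta>0$, and $\alpha_n\to0$. Take $p_1,h_1$ from (7) with $H_1=H$. Apply Lemma 6 to $X=\mathbf Rp_1$ with

$$\mathcal Mu=(1-\varepsilon^2)u,\qquad\mathcal Bu=\varepsilon u, \tag{15}$$

where $0<\varepsilon\le\min\{\theta_1\delta,\frac12\}$. For $f=0$ and $x_1=p_1$, (8) gives $u_{n+1}\ge(1-\alpha_n)(1+\varepsilon^2/2)u_n$. If all $\alpha_n<1$, the iterates grow exponentially.

The main theorem shows how little a prescribed sequence of signs can help.

**Theorem 11.** *Let $V$ be bounded and self-adjoint, and let $V-cI$ have infinite rank for every real $c$. Let $\beta\in(0,1)$, and let $Q_n$ be given by (4) with arbitrary $q_n$. Assume that $\{\alpha_n\}\subset(0,1)$ and $\{|\delta_n|\}$ are nonincreasing, that $\alpha_n\to0$, and that $\sum\alpha_n=\infty$. Assume also one of the following:*

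*(i) $\delta_n^4/(\alpha_n\log^{12}(1/\alpha_n))\to\infty$, the signs of $\delta_n$ being arbitrary;*

*(ii) $\delta_n^2/(\alpha_n\log^4(1/\alpha_n))\to\infty$ and all $\delta_n$ have the same sign.*

*Then there are firmly nonexpansive $G_1,G_2$ with $\Omega=\{0\}$ and a point $w\in H$ such that the sequence (3), with $f\equiv w$ and $x_1=w$, is unbounded. In case (ii), $G_1$ and $G_2$ can be taken linear.*

*Proof.* In case (ii) we may assume $\delta_n>0$, after replacing $V$ by $-V$ if necessary.

*Step 1. We select time windows.* The set $\{n:2^{-l-1}<\alpha_n\le2^{-l}\}$ is an interval of integers. Since $\sum\alpha_n=\infty$, it has at least $2^l/l^2$ elements for infinitely many $l$. We consider only large $l$ of this kind.

On this interval $2^{-(l+1)/2}\le|\delta_n|\le|\delta_1|$. So it splits into at most $l$ intervals on each of which $|\delta_n|$ varies by a factor of at most $2$. One of them contains a set $\{m,\dots,m+k\}$ with $k=\lfloor2^l/l^3\rfloor-1$. Put $d_l=|\delta_m|$. Then $d_l/2\le|\delta_n|\le d_l$ on this window, and

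$$\log\alpha_m+\sum_{n=m+1}^{m+k}\log(1-\alpha_n)\ge-l-3. \tag{16}$$

As $l\to\infty$, the hypotheses give

$$\frac{kd_l^4}{l\log^8k}\to\infty\ \text{ in case (i)},\qquad\frac{kd_l^2}l\to\infty\ \text{ in case (ii)}. \tag{17}$$

*Step 2. We reserve subspaces.* Lemma 4 and (7) provide infinitely many pairs $(p_i,h_i)$ lying in mutually orthogonal invariant subspaces. Split the indices into infinite groups numbered $j=1,2,\dots$. Let $I_j$ consist of the first two indices of group $j$ in case (i), and of the first index in case (ii). Fix $\theta_j>0$ with

$$\theta_j\le(1-\beta)\min_{i\in I_j}c_i,\qquad\theta_j|\delta_1|\le\mu .$$

The space $X_j$ will be spanned by an initial segment of the vectors $p_i$ of group $j$, the first of which carries the coordinate $u$. Let $w_j$ be $2^{-j}$ times that first vector.

By Lemma 6, it suffices to find for each $j$ an admissible pair such that the solution of (8) with $\xi_1=w_j$ has $u_n\ge j$ for some $n$. The theorem then follows with $w=\sum_jw_j$.

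*Step 3. We treat case (i).* Fix $j$ and a window from Step 1. Put $L=L(k,1/4)$, $d=\theta_jd_l$, and $s_n=\delta_n/d_l$. Define $z_{m+1}=0$ and $z_{n+1}=Fz_n+s_n\mathbf e$ for $m<n\le m+k$. Apply Lemma 7 to $\mathcal Z=\{z_{m+1},\dots,z_{m+k}\}$. By (13) and (9),

$$\sum_{n=m+1}^{m+k}s_n\psi(z_n)\ge\frac{16k}\mu-\frac{2L^2}{\mu^2}.$$

Use this $\psi$ in Lemma 8, as a function independent of the first variable, with $n_0=1$. We have $u_{m+1}\ge2^{-j}\alpha_m$ and $\varepsilon^2L^2/(2\mu)\le1$. Thus (14) and (16) yield

$$\log u_{m+k+1}\ge\frac{2k\theta_j^4d_l^4}{L^4}-l-j-5 .$$

Since $L=O(\log^2k)$, (17) shows that the right side tends to infinity with $l$. A sufficiently late window therefore gives the required pair.

*Step 4. We treat case (ii).* Use the pair (15) with $\varepsilon=\theta_jd_l/2$. All $u_n$ are positive, $u_{m+1}\ge2^{-j}\alpha_m$, and $u_{n+1}\ge(1-\alpha_n)(1+\varepsilon^2/2)u_n$ on the window. Hence

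$$\log u_{m+k+1}\ge k\theta_j^2d_l^2/16-l-j-3,$$

and (17) applies again. $\square$

When the operator part does not vanish, as in [3], the divergence can be made exponential and needs only finitely many dimensions.

**Theorem 12.** *Let $\beta\in(0,1)$, let $\alpha_n\in[0,1)$ tend to $0$, and let $Q_n$ be given by (4) with $0<\liminf|\delta_n|\le\sup|\delta_n|<\infty$. Assume one of the following:*

*(i) $\dim H=\infty$, and $V$ is bounded and self-adjoint with $\operatorname{rank}(V-cI)\ge2$ for every real $c$;*

*(ii) $V$ is an orthogonal projection of rank and corank at least $2$, and $\dim H$ exceeds a number depending only on $\beta$, $\liminf|\delta_n|$, and $\sup|\delta_n|$.*

*Then there are firmly nonexpansive $G_1,G_2$ with $\Omega=\{0\}$, a point $x_1$, and $c>0$ such that the sequence (3) with $f=0$ satisfies $\|x_n\|\ge\exp(cn)$ for all large $n$.*

*Proof.* *Step 1. We fix the constants.* Choose two pairs $(p_i,h_i)$ as in (7), lying in orthogonal invariant subspaces. In case (i) use Lemma 4. In case (ii) take normalized sums of a unit vector in the range and one in the kernel, which gives $c_1=c_2=\frac12$.

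Fix $\theta\le(1-\beta)\min\{c_1,c_2\}$ such that $0<d:=\theta\sup|\delta_n|\le\min\{\mu,\beta/2\}$. Put $s_n=\theta\delta_n/d$ and $\sigma=\frac12\liminf s_n^2$. Since $L(k,\sigma)=O(\log^2k)$, we can choose $k$ so that $L=L(k,\sigma)$ and $\varepsilon=d^2/L^2$ satisfy $k\varepsilon^2\ge4$. Take $n_0$ such that $s_n^2\ge\sigma$ and $|\log(1-\alpha_n)|\le\varepsilon^2/2$ for $n\ge n_0$.

Let $X\cong\mathbf R\times\mathbf R^L$ be spanned by $p_1=(1,0)$, $p_2=(0,\mathbf e)$, and $L-1$ orthonormal vectors orthogonal to $p_i,h_i,Vh_i$ for $i=1,2$. This is possible when $\dim H\ge L+5$, and Lemma 6 applies to $X$.

*Step 2. We let $\log u$ select the predictor.* Put $z_{n_0}=0$ and $z_{n+1}=Fz_n+s_n\mathbf e$. With $\chi_j(t)=\max\{0,1-|t-j|\}$ for $j\in\mathbf Z$, define

$$\psi(t,z)=\sum_j\chi_j(t)\psi^{(j)}(z),\qquad g(t,z)=\sum_j\chi_j(t)g^{(j)}(z).$$

If all $\psi^{(j)},g^{(j)}$ satisfy (9), then $\psi$ meets the requirements of Lemma 8, and $g$ is $(2L^2/\mu^2)$-Lipschitz in $t$.

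We choose these functions along the orbit of Lemma 8 with $w=0$ and $\xi_{n_0}=(1,0)$. Write $t_n=\log u_n$, and call $j$ *active* at time $n$ if $|t_n-j|<1$. At the first time $m_j$ at which $j$ is active, take $\psi^{(j)},g^{(j)}$ from Lemma 7 for the set $\{z_n:m_j\le n<m_j+k\}$. This is well defined, because $\xi_{n+1}$ depends only on functions whose indices have been active by time $n$. For indices that are never active, take both functions to be zero.

*Step 3. We show that $n<m_j+k$ whenever $j$ is active at time $n$.* Assume this at all times $i\in[n_0,n)$. At those times (13) applies to every active index, and $|t_{i+1}-t_i|\le3L\varepsilon^2$ by Lemma 8. Since $(2L^2/\mu^2)\cdot3L\varepsilon^2\le2/\mu$, we obtain

$$s_i\psi(t_i,z_i)\ge14/\mu+g(t_{i+1},z_{i+1})-g(t_i,z_i).$$

Substitution in (14) gives

$$t_n-t_{n'}\ge\varepsilon^2(n-n')-2,\qquad n_0\le n'\le n. \tag{18}$$

If $j$ is active at time $n$, then $t_n-t_{m_j}<2$. By (18), $n-m_j<4/\varepsilon^2\le k$. This completes the induction, and (18) shows that $u_n$ grows exponentially.

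*Step 4. We choose $x_1$.* For $n<n_0$, the mapping $\mu\mathcal M+ds_n\mathcal B$ has Lipschitz constant at most $\mu+\beta/2<1-\mu$. By the contraction principle, each step of (8) maps $X$ onto $X$. Hence some $x_1\in X$ gives $\xi_{n_0}=(1,0)$. $\square$

We turn to convergence. Here the weights need not have the form (4).

**Theorem 13.** *Let $G_1,G_2$ be nonexpansive with $\Omega\ne\emptyset$, let $f$ be a $\rho$-contraction, and let $\beta\in(0,1)$. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. In (3), allow an error $e_n$ to be added to $y_n$, where $\|e_n\|\le\eta_n\alpha_n(1+\|x_n-x^*\|)$ for a fixed sequence $\eta_n\to0$. Let $U_n,Z_n$ be bounded linear operators.*

*(i) If $Q_n=\frac12I+U_n$ and $\|U_n\|^2=o(\alpha_n)$, then $x_n\to x^*$.*

*(ii) If $Q_n=\frac12I+U_n+Z_n-Z_{n+1}$, where $\|U_n\|^2+\|Z_n\|^4=o(\alpha_n)$ and $\alpha_{n+1}^{-1/2}-\alpha_n^{-1/2}\to0$, then $x_n\to x^*$.*

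*(iii) If $Q_n=\frac12I+s_nU_n$, where $\|U_n\|\le\frac12$ and the $s_n$ are independent fair signs, then $\mathbb E\|x_n-x^*\|^2\to0$. Here $e_n$ may depend on $s_1,\dots,s_n$.*

*Proof.* Put $a_n=\mathcal Rx_n$, $b_n=\mathcal Dx_n$, $r_n=r(x_n)$, $t_n=\|x_n-x^*\|$, and

$$\mathcal E_n=r_n^2+\alpha_n(1+t_n^2).$$

Note that $\sqrt{\alpha_n}\,r_n(1+t_n)\le\mathcal E_n$. All factors $o(1)$ below are deterministic and independent of the orbit.

*Step 1. We estimate the viscosity term.* With $h_n=f(x_n)-y_n+e_n/\alpha_n$, the iteration reads

$$x_{n+1}=x_n-a_n+(Q_n-\tfrac12I)b_n+\alpha_nh_n. \tag{19}$$

We have $h_n=f(x_n)-x_n+O(r_n)+o(1)(1+t_n)$ and $\|h_n\|=O(1+t_n)$. The contraction property and (6), in which $\eta$ is arbitrary, give

$$2\alpha_n\langle x_n-x^*,h_n\rangle\le-2(1-\rho)\alpha_nt_n^2+o(1)\mathcal E_n. \tag{20}$$

*Step 2. We prove (iii).* By (5) with $y=x^*$, the mean of $\|x_n-x^*-a_n+s_nU_nb_n\|^2$ over $s_n$ is at most $t_n^2-\kappa r_n^2$. With (19) and (20), this gives

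$$\mathbb Et_{n+1}^2\le(1-(1-\rho)\alpha_n)\mathbb Et_n^2+o(\alpha_n)$$

for large $n$. Lemma 1 applies.

*Step 3. We remove the oscillation.* For (i) and (ii), put $w_n=x_n+Z_nb_n$, taking $Z_n=0$ in case (i). By (19),

$$w_{n+1}-w_n=-a_n+U_nb_n+Z_{n+1}(b_{n+1}-b_n)+\alpha_nh_n .$$

Since $\|b_{n+1}-b_n\|\le2\|x_{n+1}-x_n\|=O(\sqrt{\mathcal E_n})$, both $w_n-x_n$ and $w_{n+1}-w_n+a_n$ have norm $o(1)\sqrt{\mathcal E_n}$. Hence

$$\|w_{n+1}-x^*\|^2-\|w_n-x^*\|^2\le2\langle x_n-x^*,w_{n+1}-w_n\rangle+\|a_n\|^2+o(1)\mathcal E_n .$$

Now use (5), (20), and $\|U_n\|t_nr_n\le o(1)\mathcal E_n$. We obtain

$$\begin{aligned}
\|w_{n+1}-x^*\|^2-\|w_n-x^*\|^2\le{}&-\kappa r_n^2-2(1-\rho)\alpha_nt_n^2\\
&+2\|Z_{n+1}\|\,t_n\|b_{n+1}-b_n\|+o(1)\mathcal E_n.
\end{aligned} \tag{21}$$

When $Z_n=0$, Lemma 1 now proves (i).

*Step 4. We control $b_{n+1}-b_n$ in case (ii).* Write $x_{n+1}-x_n=-a_n+v_n$. Applying (5) to $x_{n+1}$ and $x_n$ gives

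$$\begin{aligned}
\|a_{n+1}\|^2-\|a_n\|^2+\kappa\|b_{n+1}-b_n\|^2&\le2\langle a_{n+1}-a_n,v_n\rangle-\kappa\|a_{n+1}-a_n\|^2\\
&\le\|v_n\|^2/\kappa.
\end{aligned} \tag{22}$$

Let $\omega_n=\alpha_n^{-1/2}$. The hypotheses imply $\alpha_{n+1}/\alpha_n\to1$ and $\|Q_n-\frac12I\|^2=o(\sqrt{\alpha_n})$. Therefore $\omega_n\|v_n\|^2\le o(1)\mathcal E_n$. Also,

$$2\|Z_{n+1}\|\,t_n\|b_{n+1}-b_n\|\le\kappa\omega_n\|b_{n+1}-b_n\|^2+\kappa^{-1}\sqrt{\alpha_n}\,\|Z_{n+1}\|^2t_n^2 ,$$

and the last term is $o(1)\alpha_nt_n^2$ by the fourth-power condition.

Put $\Phi_n=\|w_n-x^*\|^2+\omega_{n-1}\|a_n\|^2$. Add $\omega_n$ times (22) to (21) and use $\omega_n-\omega_{n-1}\to0$. For large $n$ this gives

$$\Phi_{n+1}\le\Phi_n-\tfrac\kappa2r_n^2-(1-\rho)\alpha_nt_n^2+o(\alpha_n).$$

Since $\alpha_n\Phi_n\le2\alpha_nt_n^2+o(1)r_n^2$, we get $\Phi_{n+1}\le(1-\frac12(1-\rho)\alpha_n)\Phi_n+o(\alpha_n)$. By Lemma 1, $w_n\to x^*$. Finally, $t_n\le\|w_n-x^*\|+2\|Z_n\|t_n$, so $t_n\to0$. $\square$

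**Corollary 14.** *Let $V$ be as in Theorem 11 and let $\beta\in(0,1)$. Take*

$$\alpha_n=(n+1)^{-b},\qquad Q_n=\tfrac12I+s_ndn^{-a}V,$$

*where $0<b\le1$, $a\ge0$, $0<d\|V\|\le\frac12$, and $s_n=\pm1$. Call the sign sequence convergent if (3) converges strongly to $x^*$ for all nonexpansive $G_1,G_2$ with $\Omega\neq\emptyset$, all contractions $f$, and all $x_1$.*

*(i) If $a>b/2$, every sign sequence is convergent. If $a<b/2$, neither constant sequence is.*

*(ii) If $a>b/4$, the sequence $s_n=(-1)^n$ is convergent. If $a<b/4$, no sign sequence is.*

*(iii) For every $a\ge0$ and each fixed problem, independent fair signs give convergence in mean square.*

*Proof.* The negative statements follow from Theorem 11 and the positive ones from Theorem 13. For alternating signs take $Z_n=\frac12(-1)^ndn^{-a}V$. Then $\|U_n\|=O(1/n)$, so $\|U_n\|^2=o(\alpha_n)$. $\square$

These thresholds hold for the full problem of [3].

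**Corollary 15.** *Take the problem data of [3, Theorem 19], with $K=\frac12\|\cdot\|^2$ and a constant $r_n=r$ in the range allowed there. Replace the second line of (2) by*

$$y_n=\beta x_n+(1-\beta)[Q_nW_n\Delta_Mu_n+(I-Q_n)W_n\Lambda_Nu_n].$$

*For $V$, $\beta$, $\alpha_n$, and $Q_n$ as in Corollary 14, statements (i)–(iii) of that corollary hold over this class of problems.*

*Proof.* Let $W=\lim W_n$. Its fixed points are the common fixed points of the mappings $T_n$ generating it [3, Lemmas 8 and 9]. Put

$$G_0=S_r^{(\Theta,\varphi)}(I-rA),\qquad G_1=W\Delta_MG_0,\qquad G_2=W\Lambda_NG_0 .$$

The mappings $W$, $G_0$, and the forward–backward factors of $\Delta_M$ and $\Lambda_N$ are averaged, and their common fixed point set is $\Omega\neq\emptyset$. Hence $\operatorname{Fix}(G_1)\cap\operatorname{Fix}(G_2)=\Omega$.

If $\bar\lambda<1$ bounds the coefficients of the $W$-mapping, its definition gives

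$$\|W_{n+1}x-W_nx\|\le\bar\lambda^{n+1}\|T_{n+1}x-x\|\le2\bar\lambda^{n+1}\|x-x^*\| .$$

Thus replacing $W_n$ by $W$ produces an error permitted by Theorem 13.

Conversely, every firmly nonexpansive pair $G_1,G_2$ arises from such data. Take $C=H$, $\Theta=\varphi=0$, $A=0$, $T_n=I$, and $M=N=1$. Use the $1$-inverse strongly monotone mappings $A_1=I-G_1$ and $B_1=I-G_2$ with unit steps, and let $R_1=0$. $\square$

**Corollary 16.** *For each $\beta\in(0,1)$ there is an integer $D$ with the following property. Let $H=\mathbf R^{m_1}\times\mathbf R^{m_2}$, where $m_1,m_2\ge2$ and $m_1+m_2\ge D$. At each step of (3), take one block of coordinates from $G_1x_n$ and the other from $G_2x_n$.*

*For every assignment of the blocks prescribed in advance and every sequence $\alpha_n\to0$ in $[0,1)$, there are firmly nonexpansive mappings with a common fixed point for which some orbit with $f=0$ diverges exponentially. If the assignment is made by independent fair coins and $\{\alpha_n\}$ is as in Theorem 13, the iterates converge to $x^*$ in mean square for every problem.*

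*Proof.* Let $V$ be the projection onto the first block. Then $Q_n\in\{V,I-V\}$, so $\delta_n=\pm1$. Apply Theorem 12(ii), and Theorem 13(iii) with $U_n=V-\frac12I$. $\square$

*Remark 17.* The lower bounds concern a constant $\beta$ and weights fixed before the problem is chosen. They do not cover weights computed from the iterates, or the special case $G_2=I$ studied in [7]. The logarithmic factors in Theorem 11 are not claimed to be optimal, and Corollary 14 leaves open the endpoint $a=b/2$ in (i) and the endpoint $a=b/4$ in (ii).
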